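\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title[Equilibrium Prediction in Inverse Games]{Equilibrium Prediction in Inverse Games:\\ Tractable Training with Exact Minimax Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how well the equilibria of an unknown strongly monotone game can be predicted from $T$ observed equilibria. For the Gaussian-kernel class of Mallick, Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico, the existing bound on the probability of a prediction error above $\eps$ is of order $\eps^{-2}T^{-1/2}$. We determine the optimal value, including its leading constant. If the joint action has dimension $n$ and some agent has at least two decision variables, the minimax probability at any fixed confidence is
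\[
\frac{1+o(1)}{n!\;T}\left(\frac{2\log(1/\eps)}{\log\log(1/\eps)}\right)^{n}
\]
as $\eps$ and this expression tend to zero. Second-order cone programming attains it, and the lower bound holds for every learner. We also show that every operator in the class that fits the data has mean prediction error $O(1/T)$. This is optimal and improves on the existing rate $T^{-1/4}$. Our upper bounds extend to data that no game in the class explains exactly.
\end{abstract}

\maketitle

\section{Introduction}
When self-interested agents share a network or a market, their joint behavior is often modeled as a Nash equilibrium. The operator of such a system sees the conditions that the agents face and the actions they take, but not their costs. Inverse game theory fits a game to these records and solves the fitted game to forecast behavior under new conditions. This leads to a basic statistical question: how many observed equilibria does a reliable forecast require?

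Consider, for instance, a grid operator who assigns operating limits to several producers each day and records their output. The operator wants tomorrow's forecast to be within a tolerance $\eps$ on all but a small fraction of days. It matters a great deal whether halving the tolerance multiplies the required number of records by sixteen, as existing guarantees suggest, or leaves it almost unchanged.

Bertsimas, Gupta and Paschalidis \cite{BGP} introduced convex parametric and kernel estimators for inverse variational inequalities, and gave a Rademacher bound of order $T^{-1/2}$ \cite[Theorem 8]{BGP}. Mallick et al.\ \cite{MRMG} proposed a Gaussian-kernel class whose members are strongly monotone by construction, and stated a prediction guarantee of the same order \cite[Theorem 4.4]{MRMG}. That theorem is the one we improve. Other recent work develops losses for imperfect equilibria \cite{FPP} and monotone parameterizations \cite{BT}. For noiseless inverse optimization with $d<\infty$ parameters, Fatemi et al.\ \cite{FMSM} obtain the rate $d/T$ from the scenario approach \cite{CG} and prove that this order is minimax. Their bound gives no information when $d=\infty$. Lauer \cite{Lauer} treats high-dimensional scenario programs through margins, with fast rates based on covering numbers. None of these works determines the minimax rate for a kernel class of games. Our contributions are as follows.

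\begin{enumerate}
\item \textbf{Exact minimax rate.} For $0<\eps\le 1/16$, let
\begin{equation}\label{eq:d}
d(\eps):=\frac1{n!}\left(\frac{2\log(1/\eps)}{\log\log(1/\eps)}\right)^{n}.
\end{equation}
\begin{enumerate}
\item \textit{Tractable upper bound.} A conic program returns a strongly monotone operator whose prediction misses by more than $\eps$ with probability at most $(1+o(1))\,d(\eps)/T$ (Theorem \ref{thm:upper}).
\item \textit{Matching lower bound.} If some agent has at least two decision variables, no learner has a smaller leading constant (Theorem \ref{thm:main}). The constant depends on neither the kernel bandwidth, the size of the action sets, nor the monotonicity modulus.
\end{enumerate}
\item \textbf{Optimal mean error.} Uniformly over the class, the mean error exceeds the training residual term by at most $C\log(e/\delta)/T$, with confidence $1-\delta$ (Theorem \ref{thm:uniform}). This covers the estimator of \cite{MRMG} and is optimal in $T$ and $\delta$.
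\item \textbf{Large games and sequential data.} As complements, we give the optimal dimension-free rate $1/(\eps^2T)$ (Proposition \ref{prop:free}) and a cumulative guarantee that needs no independence (Proposition \ref{prop:seq}).
\end{enumerate}

The upper bounds combine a relaxed first-order loss with known tools: Helly's theorem as used in scenario optimization \cite{CC,CG}, stable compression \cite{BHMZ,HK}, and Taylor truncation of the Gaussian kernel \cite{Kuhn}. The main new construction is in the lower bound. It stores $(1-o(1))\,d(\eps)$ independent numbers in one game, and designs feasible sets on which the equilibrium reveals a prescribed number of digits of one of them and nothing else. The use of such nested information to obtain a sharp constant goes back to Li, Long and Srinivasan \cite{LLS} in classification.

\subsection*{Notation}
We write $[T]=\{1,\dots,T\}$ and $a_+=\max\{a,0\}$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_{\rm Fr}$ and $\|\cdot\|_{\rm op}$, and $\partial_v$ is the derivative in direction $v$. Logarithms are natural. A point $u\in\U$ solves $\mathrm{VI}(F,\U)$ if $\langle F(u),y-u\rangle\ge0$ for all $y\in\U$. All maps and learners are assumed measurable.

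\section{Problem Description}
Given a signal $s\in\mathbb S$, each agent $i\in[N]$ chooses $u^i\in\U^i(s)\subset\R^{n_i}$. Let $n=\sum_in_i$ and $\U(s)=\prod_i\U^i(s)$. The observer holds a dataset $\mathcal D=(z_t)_{t\in[T]}$ with $z_t=(s_t,u_t)$.

\begin{assum}[Data and feasible sets]\label{ass}
\leavevmode
\begin{enumerate}
\item \emph{Sampling.} The $z_t$ are i.i.d.\ copies of $\mathbf z=(\mathbf s,\mathbf u)$, which has an unknown law $\PP$ and satisfies $\mathbf u\in\U(\mathbf s)$.
\item \emph{Geometry.} Each $\U(s)=\{u: G(s)u\le h(s)\}$ is a known nonempty polytope inside the ball of radius $V$ about the origin.
\end{enumerate}
\end{assum}

Let $\HH$ be the reproducing kernel Hilbert space of $k(x,y)=e^{-\gamma\|x-y\|^2}$ on $\R^n$. The second and fourth derivatives of $e^{-\gamma t^2}$ at zero are $-2\gamma$ and $12\gamma^2$. The reproducing property therefore gives
\begin{equation}\label{eq:der}
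\|\nabla g(x)\|\le\sqrt{2\gamma}\,\|g\|_\HH,\qquad \|\nabla^2g(x)\|_{\rm op}\le C_k\|g\|_\HH,\qquad C_k:=2\sqrt3\,\gamma .
\end{equation}
Fix $0<\zeta<\lambda_R$, $\lambda_S\ge0$ and a known feature $\varphi:\mathbb S\to[-1,1]$. For $\theta=(\theta_R,S,g)$ define
\begin{gather*}
F_\theta(s,u):=\theta_Ru+\nabla g(u)+\varphi(s)Su,\\
\Theta:=\{\theta:\ g\in\HH,\ \ \zeta+C_k\|g\|_\HH\le\theta_R\le\lambda_R,\ \ S=-S^\top,\ \ \|S\|_{\rm Fr}\le\lambda_S\}.
\end{gather*}
These are the operators and constraints of \cite[Theorem 4.3]{MRMG}, with $g$ allowed to range over $\HH$. We make the bounds on $S$ and $\varphi$ explicit; the size of $\varphi(s)S$ also enters the constants in \cite[Theorem 4.4]{MRMG}.

By \eqref{eq:der}, $F_\theta(s,\cdot)$ is $\zeta$-strongly monotone for every $\theta\in\Theta$. Hence $\mathrm{VI}(F_\theta(s,\cdot),\U(s))$ has a unique solution $\hat u_\theta(s)$, the predicted equilibrium. When the diagonal blocks of $S$ vanish, it is the Nash equilibrium for the costs
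\[
J^i(u\mid s)=\tfrac12\theta_R\|u\|^2+g(u)+\varphi(s)\textstyle\sum_{j\ne i}(u^i)^\top S_{ij}u^j.
\]
All our results also hold if this restriction on $S$ is imposed.

We use the Hilbert norm $\|\theta\|^2=\theta_R^2+\|S\|_{\rm Fr}^2+\|g\|_\HH^2$. On $\Theta$ we have $\|g\|_\HH\le B:=(\lambda_R-\zeta)/C_k$, so $\Theta$ has diameter at most $D:=(\lambda_R^2+4\lambda_S^2+4B^2)^{1/2}$. For $\|u\|\le V$,
\begin{equation}\label{eq:kappa}
\|F_\theta(s,u)-F_{\theta'}(s,u)\|\le\kappa\|\theta-\theta'\|,\qquad\kappa:=(2V^2+2\gamma)^{1/2}.
\end{equation}
The letter $C$ denotes constants that depend only on $(n,\gamma,V,\zeta,\lambda_R,\lambda_S)$.

The error of a predictor $\hat u:\mathbb S\to\R^n$ is $\mathbf e:=\|\mathbf u-\hat u(\mathbf s)\|$, written $\mathbf e_\theta$ when $\hat u=\hat u_\theta$. Probabilities and expectations of $\mathbf e$ refer to a fresh observation, with $\mathcal D$ fixed. An \emph{instance} consists of $\mathbb S$, $\U(\cdot)$, $\varphi$ and $\PP$ satisfying Assumption \ref{ass}. It is \emph{consistent} if $\mathbf u=\hat u_\theta(\mathbf s)$ almost surely for some $\theta\in\Theta$. A \emph{learner} knows everything except $\PP$ and maps $\mathcal D$, possibly at random, to an arbitrary predictor.

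\begin{defn}[Minimax miss probability]
$\mathcal M_T(\eps,\delta)$ is the infimum of all $\alpha$ for which some learner achieves, on every consistent instance, $\PP[\mathbf e>\eps]\le\alpha$ with probability at least $1-\delta$.
\end{defn}

Section \ref{sec:upper} develops the estimator and its guarantees without assuming consistency. Section \ref{sec:lower} determines $\mathcal M_T$. Section \ref{sec:large} treats large games and sequential data.

\section{Inverse Formulation for Non-Quadratic Monotone Games}\label{sec:upper}

\subsection{Loss function}
The first-order loss of \cite{BGP} controls the prediction error only through a square root. Perturbing the operator by $\eps$ can thus cost $\sqrt\eps$ in the resulting bound. We avoid this by building the perturbation into the loss.

\begin{defn}[Relaxed first-order loss]
For $\eps\ge0$ and $z=(s,u)$ with $u\in\U(s)$, let
\[
L^\eps_\theta(z):=\max_{y\in\U(s)}\big\{\langle F_\theta(s,u),u-y\rangle-\zeta\eps\|u-y\|\big\}.
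\]
\end{defn}

This loss is nonnegative, and it is convex and continuous in $\theta$. For $\eps=0$ it is the first-order loss. A norm term of the opposite sign appears in the incenter loss used in \cite{FMSM}. We denote the training residuals by
\[
\eta_T(\theta):=\max_{t\in[T]}L^0_\theta(z_t),\qquad\eta_T^\star:=\inf_{\theta\in\Theta}\eta_T(\theta).
\]
On consistent instances, $\eta_T^\star=0$ almost surely.

\begin{lem}[Properties of the loss]\label{lem:loss}
Let $\theta,\theta'\in\Theta$ and $\eps,\eps'\ge0$.
\begin{enumerate}
\item If $\|F_\theta(z)-F_{\theta'}(z)\|\le\zeta\eps'$, then $L^{\eps+\eps'}_{\theta'}(z)\le L^\eps_\theta(z)$.
\item $\|u-\hat u_\theta(s)\|\le\sqrt{L^\eps_\theta(z)/\zeta}+\eps$.
\item $L^\eps_\theta(z)=\min\{\lambda^\top(h(s)-G(s)u):\ \lambda\ge0,\ \|F_\theta(z)+G(s)^\top\lambda\|\le\zeta\eps\}$.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{app:loss}. For $\eps=0$, part (ii) is the classical error bound of \cite{Pang}.

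\subsection{Tractable formulation}
By \cite{SHS}, the functions
\begin{equation}\label{eq:onb}
\psi_\nu(x):=\sqrt{(2\gamma)^{|\nu|}/\nu!}\;x^\nu e^{-\gamma\|x\|^2},\qquad\nu\in\mathbb N_0^n,
\end{equation}
form an orthonormal basis of $\HH$. Let $\HH_p$ be the span of those with $|\nu|\le p$, and let $\Theta_p:=\{\theta\in\Theta:g\in\HH_p\}$. Put
\[
w_p^2:=\sum_{j>p}\frac{(2\gamma)^j}{j!}\big(jV^{j-1}+2\gamma V^{j+1}\big)^2,\qquad m_p:=\binom{n+p}{n}+\binom n2+2 .
\]
The set $\Theta_p$ is compact and convex in a space of dimension $m_p-1$. For $\eps>0$, let $p(\eps)$ be the least $p\ge1$ with $Bw_p\le\zeta\eps$, and let $m(\eps):=m_{p(\eps)}$. We propose the second-order cone program
\begin{equation}\label{eq:socp}
\begin{aligned}
\min_{\theta\in\Theta_{p(\eps)},\ \eta\ge0,\ \lambda_t\ge0}\quad&\eta\\
\text{s.t.}\qquad\quad&\|F_\theta(z_t)+G(s_t)^\top\lambda_t\|\le\zeta\eps,&&t\in[T],\\
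&\lambda_t^\top\big(h(s_t)-G(s_t)u_t\big)\le\eta,&&t\in[T].
\end{aligned}
\end{equation}
Let $\hat\eta$ be its optimal value. Let $\hat\theta$ be the unique optimal $\theta$ of least norm, which a second cone program computes. By Lemma \ref{lem:loss}(iii), the program minimizes $\max_tL^\eps_\theta(z_t)$ over $\Theta_{p(\eps)}$.

\begin{prop}[Finite-dimensional reduction]\label{prop:trunc}
For every $\theta\in\Theta$ there is $\theta'\in\Theta_{p(\eps)}$ such that $\|F_\theta(s,u)-F_{\theta'}(s,u)\|\le\zeta\eps$ for all $s$ and all $\|u\|\le V$. Consequently $\hat\eta\le\eta^\star_T$. Moreover, $m(\eps)\le(1+o(1))\,d(\eps)$ as $\eps\to0$.
\end{prop}

The proof is in Appendix \ref{app:trunc}. Since $m$ is nonincreasing and $d(\eps/8)/d(\eps)\to1$, it also follows that
\begin{equation}\label{eq:md}
m(\eps/8)\le C\,d(\eps)\qquad\text{for }0<\eps\le1/16 .
\end{equation}

\subsection{Probabilistic performance guarantees}
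Define
\[
\beta(m,\delta):=m+\sqrt{2m\log(1/\delta)}+\log(1/\delta)\ \le\ 2m+2\log(1/\delta).
\]

\begin{theorem}[Out-of-sample performance]\label{thm:upper}
Let Assumption \ref{ass} hold, and let $\eps>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal D$, the solution of \eqref{eq:socp} satisfies
\[
\PP\Big[\mathbf e_{\hat\theta}>\sqrt{\hat\eta/\zeta}+\eps\Big]\le\frac{\beta(m(\eps),\delta)}{T}.
\]
\end{theorem}

The proof uses a compression bound with leading constant one. Let a rule $\A$ assign a set of observations to each finite sequence of observations. For $I\subset[T]$, let $\A_I$ be its value on the subsequence $(z_t)_{t\in I}$. Call $J\subset[T]$ a \emph{core} if $\A_I=\A_{[T]}$ whenever $J\subset I\subset[T]$.

\begin{lem}[Stable compression]\label{lem:core}
Fix $m>0$. With probability at least $1-\delta$, the following holds: if $\A_{[T]}$ contains $z_1,\dots,z_T$ and there is a core of size at most $m$, then $\PP[\mathbf z\notin\A_{[T]}]\le\beta(m,\delta)/T$.
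\end{lem}

This is a Chernoff form of the bounds in \cite{CG,BHMZ}. Appendix \ref{app:core} gives a short proof.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $m=m(\eps)$. In the $m$-dimensional space of pairs $(\eta,\theta)$, consider the convex sets
\begin{align*}
\mathcal C_t&:=\{(\eta,\theta):L^\eps_\theta(z_t)\le\eta\},\qquad t\in[T],\\
\mathcal C_0&:=\{(\eta,\theta)\in[0,\infty)\times\Theta_{p(\eps)}:\ \eta<\hat\eta,\ \text{ or }\ \eta=\hat\eta\text{ and }\|\theta\|<\|\hat\theta\|\}.
\end{align*}
By the definition of $(\hat\eta,\hat\theta)$, they have no common point. By Helly's theorem, some subfamily of at most $m+1$ sets has no common point. This subfamily includes $\mathcal C_0$, since every other set contains $(\hat\eta,\hat\theta)$. Let $J$ index its other members, so that $|J|\le m$.

If $J\subset I\subset[T]$, then $(\hat\eta,\hat\theta)$ is feasible for the program built from $(z_t)_{t\in I}$, and no point of $\mathcal C_0$ is. By uniqueness, that program also returns $(\hat\eta,\hat\theta)$. Thus $J$ is a core for the rule that outputs $\{z:L^\eps_{\hat\theta}(z)\le\hat\eta\}$. This set contains every $z_t$. Lemmas \ref{lem:core} and \ref{lem:loss}(ii) finish the proof.
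\end{proof}

At the price of one logarithm, a covering argument of the kind used in \cite{Lauer} handles all operators and all tolerances at once.

\begin{theorem}[Uniform guarantee and mean error]\label{thm:uniform}
Let Assumption \ref{ass} hold. With probability at least $1-\delta$, for all $\theta\in\Theta$ and all $\eps\in(0,1/16]$,
\begin{align}
\PP\Big[\mathbf e_\theta>\sqrt{\eta_T(\theta)/\zeta}+\eps\Big]&\le C\,\frac{d(\eps)\log(1/\eps)+\log(1/\delta)}{T},\label{eq:unif}\\
\EE\Big(\mathbf e_\theta-\sqrt{\eta_T(\theta)/\zeta}\Big)_+&\le\frac{C\log(e/\delta)}{T}.\label{eq:mean}
\end{align}
\end{theorem}

\begin{proof}
First let $\eps=2^{-i}$ with $i\ge4$. By the volume bound, $\Theta_{p(\eps/4)}$ has a $\zeta\eps/(4\kappa)$-net $\mathcal N_i$ with
\[
\log|\mathcal N_i|\le m(\eps/4)\log\big(1+8\kappa D/(\zeta\eps)\big).
\]
For $\theta'\in\mathcal N_i$, the rule that outputs $\A(\theta'):=\{z:L^{\eps/2}_{\theta'}(z)\le\max_tL^{\eps/2}_{\theta'}(z_t)\}$ has a core of size one. Apply Lemma \ref{lem:core} with confidence parameter $2^{-i}\delta/|\mathcal N_i|$ and take a union bound. With probability at least $1-\delta$, for all $i$ and all $\theta'\in\mathcal N_i$,
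\[
\PP[\mathbf z\notin\A(\theta')]\le\frac{2+2\log(2^i|\mathcal N_i|/\delta)}{T}.
\]
Given $\theta\in\Theta$, Proposition \ref{prop:trunc} and \eqref{eq:kappa} provide $\theta'\in\mathcal N_i$ with $\|F_\theta-F_{\theta'}\|\le\zeta\eps/2$ on the ball of radius $V$. For $z\in\A(\theta')$, two applications of Lemma \ref{lem:loss}(i) give
\[
L^\eps_\theta(z)\le L^{\eps/2}_{\theta'}(z)\le\max_tL^{\eps/2}_{\theta'}(z_t)\le\eta_T(\theta).
\]
Now use Lemma \ref{lem:loss}(ii). Rounding a general $\eps$ down to a power of two and using \eqref{eq:md} proves \eqref{eq:unif}.

To obtain \eqref{eq:mean}, integrate the tail over $\eps\in(0,2V]$, using the bound at $1/16$ for larger $\eps$. The function $d(\eps)\log(1/\eps)$ is integrable at zero.
\end{proof}

The logarithm can be removed for all tolerances simultaneously if the learned operator may be selected according to the signal. We use Lepski's selection rule \cite{Lepski}.

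\begin{cor}[Adaptation to the tolerance]
Let Assumption \ref{ass} hold. There is a predictor, built from $O(\log(2T))$ programs of the form \eqref{eq:socp}, such that with probability at least $1-\delta$, for all $\eps\in(0,1/16]$,
\[
\PP\Big[\mathbf e>3\sqrt{\eta_T^\star/\zeta}+\eps\Big]\le C\,\frac{d(\eps)+\log(1/\delta)}{T}.
\]
\end{cor}

\begin{proof}
Put $\eps_j:=Bw_{2^j}/\zeta$, so that $p(\eps_j)=2^j$. Solve \eqref{eq:socp} with tolerance $\eps_j$ for $j=0,\dots,\bar\jmath$, where $\bar\jmath$ is the first index with $m(\eps_{\bar\jmath})\ge T$. Let $\hat u_j$ be the resulting predictors and $\bar\eta\le\eta^\star_T$ the largest optimal value. The radii $r_j:=\sqrt{\bar\eta/\zeta}+\eps_j$ decrease in $j$. At a signal $s$, output $\hat u_j(s)$ for the largest $j$ such that $\|\hat u_j(s)-\hat u_i(s)\|\le2r_i$ for all $i\le j$.

Suppose that $\|u-\hat u_i(s)\|\le r_i$ for all $i\le j$. Then $j$ passes the test, so the selected index is at least $j$. The output is therefore within $2r_j$ of $\hat u_j(s)$, and within $3r_j$ of $u$.

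The supposition holds on the intersection, over $i\le j$, of the sets in the proof of Theorem \ref{thm:upper}. The union of their cores is a core for this intersection, of size at most $\sum_{i\le j}m_{2^i}\le Cm_{2^j}$. Lemma \ref{lem:core} with confidence parameter $2^{-j-1}\delta$ gives $\PP[\mathbf e>3r_j]\le C(m_{2^j}+\log(1/\delta))/T$ for all $j\le\bar\jmath$ simultaneously.

Given $\eps$, take the least $j\ge0$ with $3\eps_j\le\eps$. Then $2^j\le2p(\eps/3)$, so $m_{2^j}\le Cd(\eps)$ by \eqref{eq:md}. This proves the claim if $j\le\bar\jmath$. Otherwise $T\le Cd(\eps)$ and the claim is trivial.
\end{proof}

\begin{rem}[Comparison with earlier bounds]
Let $\hat\eta_T$ be the optimal value of the training program in \cite[Theorem 4.3]{MRMG}, and let $\mathbf e_T$ be the average error on a test set. Theorem 4.4 of \cite{MRMG} bounds $\PP[\mathbf e_T>\sqrt{(\hat\eta_T+\alpha)/\zeta}]$ by $O(1/(\alpha\sqrt T))$. Even when $\hat\eta_T=0$, this says nothing about errors below order $T^{-1/4}$.

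With the bound on $S$ included, the solution $\theta$ of that program lies in $\Theta$ and has $\eta_T(\theta)\le\hat\eta_T$. By \eqref{eq:mean}, convexity of $(\cdot)_+$ and Markov's inequality, the same estimator satisfies
\[
\PP\Big[\mathbf e_T>\sqrt{\hat\eta_T/\zeta}+\eps\Big]\le\frac{C\log(e/\delta)}{\eps T}\qquad\text{for all }\eps>0,
\]
for test sets of any size. If $\sqrt{(\hat\eta_T+\alpha)/\zeta}\le2V$, which is the only nontrivial case, this threshold exceeds $\sqrt{\hat\eta_T/\zeta}$ by at least $\alpha/(4V\zeta)$. The event considered in \cite{MRMG} therefore has probability $O(1/(\alpha T))$.
\end{rem}

\section{Minimax Optimality}\label{sec:lower}
We now state the main result.

\begin{theorem}[Exact minimax rate]\label{thm:main}
Fix the dimensions and the constants of the class, and suppose that $n_i\ge2$ for some agent $i$.
\begin{enumerate}
\item For every fixed $\delta\in(0,1)$, as $\eps\to0$ and $T/d(\eps)\to\infty$,
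\[
\mathcal M_T(\eps,\delta)=\frac{1+o(1)}{n!\;T}\left(\frac{2\log(1/\eps)}{\log\log(1/\eps)}\right)^n ,
\]
and the estimator \eqref{eq:socp} attains this value.
\item There is $c>0$ such that, for all $T$, all $\delta\le1/8$ and every learner, some consistent instance has $\EE\,\mathbf e\ge c\min\{1,\log(1/\delta)/T\}$ with probability greater than $\delta$. Hence \eqref{eq:mean} is optimal up to a constant.
\end{enumerate}
\end{theorem}

\subsection{Hard instances}
An observer cannot query the operator. An equilibrium shows only that $-F$ lies in a normal cone, at a point that itself depends on $F$. We use points where this information isolates one directional derivative of $g$.

\begin{defn}[Probes]
Let $\varrho,\Lambda>0$. Triples $(x_j,e_j,v_j)_{j\in[d]}$ of vectors in $\R^n$ are \emph{$(\varrho,\Lambda)$-probes} if:
\begin{enumerate}
\item $e_j$ and $v_j$ are orthonormal and supported on the coordinates of a single agent;
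\item $\|x_j\|\le V/2$, $\langle x_j,v_j\rangle=0$ and $\varrho_j:=\langle x_j,e_j\rangle\ge\varrho$;
\item for every $\chi\in\R^d$ there is $g\in\HH$ with $\partial_{v_j}g(x_j)=\chi_j$ for all $j$ and $\|g\|_\HH\le\Lambda\|\chi\|_\infty$.
\end{enumerate}
\end{defn}

\begin{lem}[Existence of probes]\label{lem:probes}
Suppose that $n_i\ge2$ for some $i$, and let $\varrho=V/(4\sqrt n)$. For every $p\ge1$ there are $\binom{n+p-1}{n}$ triples that are $(\varrho,C^p\sqrt{p!})$-probes.
\end{lem}

The proof is in Appendix \ref{app:probes}. The number of probes is asymptotically the full dimension of $\HH_p$, as the sharp constant requires. The next lemma places small polygons at the probes. Their equilibria are vertices, so they carry no information beyond the digits that they encode.

\begin{lem}[Equilibria that reveal digits]\label{lem:digits}
Given $d$ triples that are $(\varrho,\Lambda)$-probes and integers $b\ge2$, $K\ge1$, set
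\[
H:=b^K,\quad c_1:=\min\Big\{\frac{B}{\lambda_RV},\frac{\varrho}{8V\sqrt{2\gamma}}\Big\},\quad\tau:=\frac{c_1}{H\Lambda},\quad\sigma:=\frac{\tau\varrho}{32H^2}.
\]
For $j\in[d]$ and $\ell\in[K]$, let $\U(j,\ell)$ be the convex hull of the points
\[
y_a^{j,\ell}:=x_j-\sigma a\,v_j+\sigma\tau\,\frac{a(a+1)}{2b^\ell}\,e_j,\qquad a=0,\dots,b^\ell-1 .
\]
These points are at mutual distance at least $\sigma$, and $\U(j,\ell)$ is a product of local polytopes inside the ball of radius $V$. For every $\omega\in\Omega:=\{(i+\frac12)/H:0\le i<H\}^d$ there is $\theta^\omega\in\Theta$ whose equilibrium on $\U(j,\ell)$ is $y^{j,\ell}_{\lfloor b^\ell\omega_j\rfloor}$, for all $j$ and $\ell$.
\end{lem}

\begin{proof}
The separation is seen in the direction $v_j$. All agents but one have a singleton feasible set, so $\U(j,\ell)$ is a product. By \eqref{eq:der}, $\Lambda\ge1/\sqrt{2\gamma}$, and hence $\tau\le\varrho/(8V)\le1$. Every $y\in\U(j,\ell)$ thus satisfies
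\begin{equation}\label{eq:small}
\|y-x_j\|\le2\sigma H=\tau\varrho/(16H)\le V/2 .
\end{equation}

Choose $g$ with $\partial_{v_j}g(x_j)=\tau\lambda_R\varrho_j\omega_j$ for all $j$ and $\|g\|_\HH\le\Lambda\tau\lambda_RV=c_1\lambda_RV/H$. Then $\|g\|_\HH\le B$, so $\theta^\omega:=(\lambda_R,0,g)\in\Theta$. By \eqref{eq:der}, $\|\nabla g\|\le\lambda_R\varrho/(8H)$ everywhere, and $F(u):=\lambda_Ru+\nabla g(u)$ is $2\lambda_R$-Lipschitz.

Fix $y\in\U(j,\ell)$. By \eqref{eq:small}, $\|F(y)-F(x_j)\|\le\lambda_R\tau\varrho/(8H)$. Since $\langle x_j,v_j\rangle=0$, we obtain
\begin{align*}
\langle F(y),v_j\rangle&=\tau\lambda_R\varrho_j(\omega_j+\Delta_v),&|\Delta_v|&\le1/(8H),\\
\langle F(y),e_j\rangle&=\lambda_R\varrho_j(1+\Delta_e),&|\Delta_e|&\le1/(4H).
\end{align*}
Drop the superscripts. For $1\le a<b^\ell$ we have $y_a-y_{a-1}=-\sigma v_j+\sigma\tau ab^{-\ell}e_j$, so
\[
\langle F(y),y_a-y_{a-1}\rangle=\sigma\tau\lambda_R\varrho_j\big[(ab^{-\ell}-\omega_j)+(ab^{-\ell}\Delta_e-\Delta_v)\big].
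\]
The first parenthesis has modulus at least $1/(2H)$, because $ab^{-\ell}$ is a multiple of $1/H$. The second has modulus at most $3/(8H)$. The increment is therefore negative for $a\le a^*:=\lfloor b^\ell\omega_j\rfloor$ and positive for $a>a^*$. Hence $y_{a^*}$ minimizes $\langle F(y),\cdot\rangle$ over $\U(j,\ell)$. Taking $y=y_{a^*}$ shows that it solves the variational inequality.
\end{proof}

\subsection{Probabilistic lower bounds}

\begin{lem}[Cost of a probe]\label{lem:cost}
Let $\xi,\delta\in(0,1)$ and $\varrho>0$. There is $c>0$, depending only on $(\xi,\delta,\varrho,\gamma,V,\zeta,\lambda_R)$, with the following property. If there are $d\ge1/c$ triples that are $(\varrho,\Lambda)$-probes, and if $\Lambda\eps\le c$ and $T\ge d/c$, then $\mathcal M_T(\eps,\delta)\ge(1-\xi)d/T$.
\end{lem}

\begin{proof}
We proceed in three steps.

\textit{(i) The instance.} The quantity $\mu\sum_{i\ge1}e^{-i\mu}=\mu/(e^\mu-1)$ is less than one and tends to one as $\mu\downarrow0$. Fix $\mu>0$ and integers $K,b$ with
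\[
\mu\sum_{i=1}^Ke^{-i\mu}>1-\frac\xi4,\qquad b\ge\frac{8}{\xi(1-\delta)}.
\]
Apply Lemma \ref{lem:digits}. For small $c$ we have $\sigma>2\eps$ and $dK\mu\le T$. Give each signal $(j,\ell)$ probability $q:=\mu/T$. Put the remaining mass on a signal with feasible set $\{0\}$. Draw $\omega$ uniformly from $\Omega$ and generate the actions from $\theta^\omega$. The first $K$ base-$b$ digits of $\omega_1,\dots,\omega_d$ are then independent and uniform. The action at $(j,\ell)$ is a one-to-one function of the first $\ell$ digits of $\omega_j$.

Call $(j,\ell)$ \emph{unresolved} if no training signal equals $(j,\ell')$ with $\ell'\ge\ell$. Let $W$ be the total probability of the unresolved signals. Let $Z$ be the total probability of those unresolved signals at which the learner's error is at most $\eps$. Then $\PP[\mathbf e>\eps]\ge W-Z$. In the next two steps, probabilities and expectations are over $\omega$, $\mathcal D$ and the learner's randomness.

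\textit{(ii) Mass of the unresolved signals.} The signal $(j,K+1-i)$ is unresolved with probability $(1-iq)^T$. Therefore
\[
\EE W=\frac dT\,\mu\sum_{i=1}^K\Big(1-\frac{i\mu}T\Big)^T .
\]
If $c$ is small, then $T$ is large and $(1-\xi/4)d/T\le\EE W\le d/T$. Write $W=\sum_jW_j$ according to the probe, so that $0\le W_j\le Kq$. Distinct $W_j$ have nonpositive covariance, since $(1-iq-i'q)^T\le(1-iq)^T(1-i'q)^T$. Hence $\operatorname{Var}W\le d(K\mu/T)^2$. By Chebyshev's inequality, the event $W\le(1-\xi/2)d/T$ has probability at most $16K^2\mu^2/(\xi^2d)$. For small $c$, this is at most $(1-\delta)/4$.

\textit{(iii) Correct guesses.} Condition on $\mathcal D$ and on the learner's randomness. At an unresolved signal $(j,\ell)$, the $\ell$-th digit of $\omega_j$ is still uniform. Since $\sigma>2\eps$, the prediction is within $\eps$ of at most one point $y_a^{j,\ell}$. It thus succeeds with conditional probability at most $1/b$. This gives $\EE Z\le d/(bT)$. By Markov's inequality, $Z>\xi d/(2T)$ has probability at most $2/(b\xi)\le(1-\delta)/4$.

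Together, the two steps show that $W-Z>(1-\xi)d/T$ with probability at least $(1+\delta)/2>\delta$. By averaging, the same holds for some fixed $\omega$, which defines a consistent instance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) On consistent instances, Proposition \ref{prop:trunc} gives $\hat\eta=0$. Theorem \ref{thm:upper} then yields $T\mathcal M_T(\eps,\delta)\le\beta(m(\eps),\delta)\le(1+o(1))\,d(\eps)$.

For the converse, fix $\xi\in(0,1)$. Put $L:=\log(1/\eps)$ and $p:=\lfloor2(1-\xi)L/\log L\rfloor$. The probes of Lemma \ref{lem:probes} satisfy
\[
\log\Lambda\le\tfrac12p\log p+O(p)\le(1-\xi)L+o(L),
\]
so $\Lambda\eps\to0$. Their number is $(1+o(1))\,p^n/n!=(1+o(1))(1-\xi)^nd(\eps)$. Lemma \ref{lem:cost} eventually applies and gives $\liminf T\mathcal M_T(\eps,\delta)/d(\eps)\ge(1-\xi)^{n+1}$. Let $\xi\to0$.

(ii) Apply Lemma \ref{lem:digits} with one fixed probe, $b=2$ and $K=1$, and draw $\omega$ uniformly. Give the signal $(1,1)$ probability
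\[
q:=\min\Big\{\frac12,\frac{\log(1/(4\delta))}{2T}\Big\}\ge\frac16\min\Big\{1,\frac{\log(1/\delta)}T\Big\},
\]
and put the rest on the feasible set $\{0\}$. The signal $(1,1)$ is absent from $\mathcal D$ with probability $(1-q)^T\ge e^{-2qT}\ge4\delta$. In that case, with conditional probability at least $1/2$, the prediction at $(1,1)$ errs by at least $\sigma/2$. Thus, for some fixed $\omega$, we have $\EE\,\mathbf e\ge q\sigma/2$ with probability at least $2\delta$.
\end{proof}

\begin{rem}[Scope of the lower bound]
The hard instances have $S=0$, so they are potential games and the feature $\varphi$ plays no role. The bound holds even if the learner knows the signal distribution. The number of vertices of the polygons does not depend on $T$ or $\eps$, but it grows as $\xi\to0$. We do not claim the sharp constant under a fixed bound on the number of constraints, or when every agent has a scalar action.
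\end{rem}

\section{Inverse Formulation for Large Games and Sequential Data}\label{sec:large}
The preceding results fix $n$ and assume independent samples. The relaxed loss also gives guarantees without these restrictions, through the classical relaxation method \cite{Agmon}. Let $\Pi_{z,\eta}$ be the projection onto the closed convex set $\{\theta\in\Theta:L^0_\theta(z)\le\eta\}$.

This projection is a finite cone program. Indeed, the loss at $z=(s,u)$ depends on the kernel component only through its gradient at $u$. Projecting that component onto the span of the current $g$ and the $n$ partial derivatives of $k(u,\cdot)$ in $u$ preserves the loss. It increases neither the norm nor the distance to $g$.

Let $\theta\in\Theta$ and $\theta^+=\Pi_{z,\eta}(\theta)$. For any $\theta^\star$ in the target set, the projection inequality, \eqref{eq:kappa} and Lemma \ref{lem:loss}(i) give
\begin{gather}
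\|\theta^+-\theta^\star\|^2\le\|\theta-\theta^\star\|^2-\|\theta^+-\theta\|^2,\label{eq:fejer}\\
L^\eps_\theta(z)\le\eta\quad\text{whenever }\ \eps\ge\kappa\|\theta^+-\theta\|/\zeta.\label{eq:step}
\end{gather}

\subsection{Dimension-free guarantees}
Fix $\eps>0$ and put $M:=(\kappa D/(\zeta\eps))^2$, which does not depend on $n$. A \emph{run at level $\eta$} starts from $\theta=(\zeta,0,0)$. While some $t$ has $L^\eps_\theta(z_t)>\eta$, it takes the least such $t$ and replaces $\theta$ by $\Pi_{z_t,\eta}(\theta)$. The run fails if a target set is empty or more than $M$ projections are needed.

Perform runs at the levels $\zeta(i\eps)^2$ for $i=1,\dots,\lceil2V/\eps\rceil$. Let $\bar\theta$ be the output of the first successful run, or any point of $\Theta$ if all fail. The analysis follows the compression argument for the perceptron in \cite{HK}.

\begin{prop}[Dimension-free rate]\label{prop:free}
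Under Assumption \ref{ass}, with probability at least $1-\delta$,
\[
\PP\Big[\mathbf e_{\bar\theta}>\sqrt{\eta^\star_T/\zeta}+2\eps\Big]\le\frac2T\Big(\frac{\kappa^2D^2}{\zeta^2\eps^2}+\log\frac{\lceil2V/\eps\rceil}{\delta}\Big).
\]
Conversely, for fixed $\delta$ there is $c>0$, independent of $N$, such that $\mathcal M_T(\eps,\delta)\ge c/(\eps^2T)$ whenever all $n_i=2$, $\eps\le c$ and $\min\{N,T\}\ge1/(c\eps^2)$.
\end{prop}

\begin{proof}
By \eqref{eq:step}, every projection moves $\theta$ by more than $\zeta\eps/\kappa$. If $\eta>\eta_T^\star$, the target sets have a common point, so \eqref{eq:fejer} shows that the run succeeds. The claim is trivial if $\sqrt{\eta^\star_T/\zeta}\ge2V$. Otherwise some run succeeds, and the first one has $i\eps\le\sqrt{\eta^\star_T/\zeta}+\eps$.

For each level $\eta$, consider the rule that outputs $\{z:L^\eps_\theta(z)\le\eta\}$ for the final $\theta$ of a successful run, and the empty set otherwise. Deleting observations that a successful run never selected leaves the run unchanged. The at most $M$ selected indices are thus a core. Lemma \ref{lem:core}, a union bound over the levels and Lemma \ref{lem:loss}(ii) give the upper bound.

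For the converse, let $e_j,v_j$ be the two coordinate vectors of agent $j\le d$, and let $x_j=Ve_j/2$. The representers of the functionals $g\mapsto\partial_{v_j}g(x_j)$ have inner products
\[
2\gamma\big(\langle v_i,v_j\rangle-2\gamma\langle v_i,x_i-x_j\rangle\langle v_j,x_i-x_j\rangle\big)k(x_i,x_j),
\]
which equal $2\gamma$ if $i=j$ and zero otherwise. These triples are therefore $(V/2,\sqrt{d/(2\gamma)})$-probes. Apply Lemma \ref{lem:cost} with $\xi=1/2$, and with $d$ the integer part of a small multiple of $\eps^{-2}$.
\end{proof}

\subsection{Correlated observations}

\begin{prop}[Cumulative prediction error]\label{prop:seq}
Let Assumption \ref{ass}(ii) hold, and let $(z_t)_{t\ge1}$ be any sequence with $u_t\in\U(s_t)$. Suppose that some $\theta^\star\in\Theta$ has $L^0_{\theta^\star}(z_t)\le\eta$ for all $t$. Choose $\theta_1\in\Theta$ and set $\theta_{t+1}=\Pi_{z_t,\eta}(\theta_t)$. Then
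\[
\sum_{t=1}^\infty\Big(\|u_t-\hat u_{\theta_t}(s_t)\|-\sqrt{\eta/\zeta}\Big)_+^2\le\frac{\kappa^2D^2}{\zeta^2}.
\]
\end{prop}

\begin{proof}
By \eqref{eq:step} and Lemma \ref{lem:loss}(ii), the $t$-th term is at most $\kappa^2\|\theta_{t+1}-\theta_t\|^2/\zeta^2$. Sum using \eqref{eq:fejer}.
\end{proof}

\begin{rem}[Dynamic games]
This proof uses only a bounded closed convex parameter set, affine dependence on $\theta$, strong monotonicity and \eqref{eq:kappa}. It therefore covers the linear-quadratic dynamic games of \cite{MRMG} with bounded parameters and initial states. It gives a partial answer to the question on correlated data in \cite[Remark 5.4]{MRMG}: the guarantee is cumulative and needs a known residual bound $\eta$.
\end{rem}

\section{Conclusion}
For Gaussian-kernel monotone games, we determined the minimax probability of missing an equilibrium by more than $\eps$, including its leading constant, and attained it by conic programming. We also improved the guarantee on the mean prediction error from $T^{-1/4}$ to the optimal $T^{-1}$. Inconsistent data enter our bounds only through the training residual, so the results do not assert that measurement noise averages out. The exact rate for agents with scalar actions, and the sharp constant for polytopes with few constraints, remain open.

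\section{Appendix}

\subsection{Proof of Lemma \ref{lem:loss}}\label{app:loss}
Part (i) follows from $\langle F_{\theta'}(z)-F_\theta(z),u-y\rangle\le\zeta\eps'\|u-y\|$.

For (ii), put $\hat u=\hat u_\theta(s)$ and $r=\|u-\hat u\|$. Strong monotonicity and the variational inequality at $\hat u$ give
\[
\zeta r^2\le\langle F_\theta(s,u)-F_\theta(s,\hat u),u-\hat u\rangle\le\langle F_\theta(s,u),u-\hat u\rangle\le L^\eps_\theta(z)+\zeta\eps r .
\]
If $r>\eps$, then $(r-\eps)^2\le r(r-\eps)\le L^\eps_\theta(z)/\zeta$.

For (iii), write $-\zeta\eps\|u-y\|=\min_{\|w\|\le\zeta\eps}\langle w,u-y\rangle$. The minimax theorem gives
\[
L^\eps_\theta(z)=\min_{\|w\|\le\zeta\eps}\ \max_{Gy\le h}\ \langle F_\theta(z)+w,u-y\rangle .
\]
By linear programming duality, the inner maximum is the minimum of $\lambda^\top(h-Gu)$ over $\lambda\ge0$ with $F_\theta(z)+w+G^\top\lambda=0$. Eliminate $w$. \qed

\subsection{Proof of Proposition \ref{prop:trunc}}\label{app:trunc}
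Let $g_p$ be the orthogonal projection of $g$ onto $\HH_p$. Since $\|g_p\|_\HH\le\|g\|_\HH$, the point $\theta'=(\theta_R,S,g_p)$ lies in $\Theta_p$.

The tensor-valued map $\Psi_j(x):=\sqrt{(2\gamma)^j/j!}\,e^{-\gamma\|x\|^2}x^{\otimes j}$ satisfies $\langle\Psi_j(x),\Psi_j(y)\rangle=\sum_{|\nu|=j}\psi_\nu(x)\psi_\nu(y)$, by the multinomial theorem. For a unit vector $v$ and $\|x\|\le V$, it follows that
\[
\sum_{|\nu|=j}(\partial_v\psi_\nu(x))^2=\|\partial_v\Psi_j(x)\|^2\le\frac{(2\gamma)^j}{j!}\big(jV^{j-1}+2\gamma V^{j+1}\big)^2 .
\]
By Cauchy--Schwarz, $\|\nabla(g-g_p)(x)\|\le Bw_p$, which proves the first claim. Lemma \ref{lem:loss}(i) then gives $\max_tL^\eps_{\theta'}(z_t)\le\eta_T(\theta)$, so $\hat\eta\le\eta_T^\star$.

The $j$-th term of $w_p^2$ is at most $A^j/j!$ for some $A=A(\gamma,V)$. Hence $w_p^2\le e^AA^{p+1}/(p+1)!$ and $\log(1/w_p)\ge\frac12p\log p-O(p)$. Let $L=\log(1/\eps)$, fix $\xi>0$, and take $p=\lceil2(1+\xi)L/\log L\rceil$. Then $\log(1/w_p)\ge(1+\xi)L-o(L)$, so $Bw_p\le\zeta\eps$ for small $\eps$. Thus $p(\eps)\le(2+o(1))L/\log L$. Finally, $m_p=(1+o(1))\,p^n/n!$. \qed

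\subsection{Proof of Lemma \ref{lem:core}}\label{app:core}
We use random subsampling in the manner of Clarkson and Shor \cite{CS}. Write $\beta=\beta(m,\delta)$ and $\alpha=\beta/T$, and assume $\alpha<1$. Let $E$ be the event that the stated implication fails. Independently of $\mathcal D$, form $I\subset[T]$ by keeping each index independently with probability $q:=m/\beta$.

Given a dataset in $E$, the set $I$ contains a core with probability at least $q^m$. When it does, $\PP[\mathbf z\notin\A_I]>\alpha$ and $\A_I$ contains every $z_t$ with $t\notin I$. Conditionally on $I$ and $(z_t)_{t\in I}$, the latter event has probability at most $(1-\alpha)^{T-|I|}$. Therefore
\[
q^m\Pr(E)\le\EE(1-\alpha)^{T-|I|}=\big(1-\alpha(1-q)\big)^T\le e^{m-\beta}.
\]
With $a=\sqrt{2\log(1/\delta)/m}$ we have $\beta/m=1+a+a^2/2\le e^a$. Hence $\Pr(E)\le e^{ma+m-\beta}=e^{-ma^2/2}=\delta$. \qed

\subsection{Proof of Lemma \ref{lem:probes}}\label{app:probes}
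Order the coordinates $x^{(1)},\dots,x^{(n)}$ so that the first two belong to one agent. Let $X:=[\varrho,2\varrho]^n$, which lies in the ball of radius $V/2$. For $x\in X$ put $\rho(x):=\|(x^{(1)},x^{(2)})\|\ge\varrho$ and
\[
e(x):=\frac{(x^{(1)},x^{(2)},0,\dots,0)}{\rho(x)},\qquad v(x):=\frac{(-x^{(2)},x^{(1)},0,\dots,0)}{\rho(x)}.
\]
Every triple $(x,e(x),v(x))$ satisfies conditions (i) and (ii) for probes. It remains to choose points that satisfy (iii).

Let $R_t$ be the rotation by angle $t$ in the first two coordinates, and let
\[
\mathcal Lf:=\tfrac{d}{dt}(f\circ R_t)\big|_{t=0}=x^{(1)}\partial_2f-x^{(2)}\partial_1f .
\]
Then $\mathcal Lf(x)=\rho(x)\,\partial_{v(x)}f(x)$ on $X$. We proceed in four steps.

\textit{(i) Dimension.} The space $\HH_p$ consists of the functions $Pe^{-\gamma\|x\|^2}$, where $P$ is a polynomial of degree at most $p$. It is invariant under $\mathcal L$. If $\mathcal Lf=0$, then $f$ is invariant under all $R_t$, so it is determined by its restriction to $\{x^{(2)}=0\}$. Hence $Q:=\mathcal L\HH_p$ has dimension
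\[
d\ge\binom{n+p}{n}-\binom{n+p-1}{n-1}=\binom{n+p-1}{n}.
\]

\textit{(ii) Interpolation points.} We use Fekete points. Let $f_1,\dots,f_d$ be a basis of $Q$. These functions are analytic, so they remain linearly independent on $X$. Choose $x_1,\dots,x_d\in X$ maximizing $|\det[f_i(x_j)]|$; the maximum is positive. By Cramer's rule there are $q_j\in Q$ with $q_j(x_i)=\mathbf 1\{i=j\}$ and $\sup_X|q_j|\le1$. Given $\chi\in\R^d$, the function $f:=\sum_j\rho(x_j)\chi_jq_j\in Q$ satisfies
\[
f(x_j)=\rho(x_j)\chi_j,\qquad\sup_X|f|\le dV\|\chi\|_\infty .
\]

\textit{(iii) Norm of the interpolant.} Write $f=Pe^{-\gamma\|x\|^2}$ with $P=\sum_\nu P_\nu x^\nu$. Then $\sup_X|P|\le e^{\gamma V^2}dV\|\chi\|_\infty$. Consider the univariate Lagrange polynomials for the nodes $\varrho+i\varrho/p$, $0\le i\le p$. The $\ell_1$ norms of their coefficient vectors sum to at most
\[
\sum_{i=0}^p\frac{(1+2\varrho)^p}{(\varrho/p)^p\,i!\,(p-i)!}=\frac{(2p(1+2\varrho)/\varrho)^p}{p!}\le A_1^p,\qquad A_1:=\frac{6(1+2\varrho)}{\varrho}.
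\]
Tensor-product interpolation reproduces $P$, so $\sum_\nu|P_\nu|\le A_1^{np}\sup_X|P|$. Using \eqref{eq:onb}, $\nu!\le p!$ and $d\le(p+1)^n$, we obtain
\[
\|f\|_\HH=\Big(\sum_\nu\frac{\nu!\,P_\nu^2}{(2\gamma)^{|\nu|}}\Big)^{1/2}\le C^p\sqrt{p!}\;\|\chi\|_\infty .
\]

\textit{(iv) Inverting $\mathcal L$.} Put $g:=\frac1{2\pi}\int_0^{2\pi}t\,(f\circ R_t)\,dt\in\HH_p$. Since $f$ is in the range of $\mathcal L$, we have $\int_0^{2\pi}f\circ R_t\,dt=0$. Also $\mathcal L(f\circ R_t)=\frac d{dt}(f\circ R_t)$, so integration by parts gives $\mathcal Lg=f$. Thus $\partial_{v(x_j)}g(x_j)=\chi_j$ for all $j$. Rotations preserve the kernel, and hence the norm of $\HH$, so $\|g\|_\HH\le\pi\|f\|_\HH$.

This proves condition (iii) for all $d$ points. Any $\binom{n+p-1}{n}$ of them inherit it. \qed

\begin{thebibliography}{99}
\bibitem{Agmon} S. Agmon. The relaxation method for linear inequalities. \emph{Canadian Journal of Mathematics}, 6, 1954.
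\bibitem{BT} A. Bemporad and T. Tatarenko. Learning parametric monotone games. arXiv:2609.02494, 2026.
\bibitem{BGP} D. Bertsimas, V. Gupta, and I. Ch. Paschalidis. Data-driven estimation in equilibrium using inverse optimization. \emph{Mathematical Programming}, 153:595--633, 2015.
\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem{CC} G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Mathematical Programming}, 102, 2005.
\bibitem{CG} M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM Journal on Optimization}, 19, 2008.
\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4, 1989.
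\bibitem{FMSM} P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.
\bibitem{FPP} A. Feik, P. Pinson, and D. Paccagnan. Suboptimality loss for inverse learning from imperfect equilibria. arXiv:2609.23200, 2026.
\bibitem{HK} S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In \emph{ALT}, 2021.
\bibitem{Kuhn} T. K\"uhn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{Journal of Complexity}, 27, 2011.
\bibitem{Lauer} F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891, 2023.
\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 1991.
\bibitem{LLS} Y. Li, P. M. Long, and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. \emph{IEEE Transactions on Information Theory}, 47, 2001.
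\bibitem{MRMG} A. Mallick, R. Rahimi Baghbadorani, P. Mohajerin Esfahani, and S. Grammatico. Learning in inverse games: tractable training with probabilistic guarantees. arXiv:2610.03481, 2026.
\bibitem{Pang} J.-S. Pang. A posteriori error bounds for the linearly-constrained variational inequality problem. \emph{Mathematics of Operations Research}, 12, 1987.
\bibitem{SHS} I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Transactions on Information Theory}, 52, 2006.
\end{thebibliography}

\end{document}
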